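\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dflt}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\ndflt}{\mathrel{|\mkern-3mu{\nsim}}}

\title{A short proof of the propagation rule\\ for Weak Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For logically independent events $A,B,C$, Gilio, Pfeifer, and Sanfilippo
determined the coherent values of $p(C|A)$ given $p(C|B)$, $p(B|A)$, and
$p(A|(A\vee B))$. We give a short proof of their theorem from the betting
definition of coherence. One subtraction yields both bounds, and one formula
realizes every value between them. The proof covers conditioning events of
probability zero and uses no propagation algorithm, linear programming, or
extension theorem.
\end{abstract}

\section{Motivation and outline}
Chaining two uncertain conditionals requires a further premise. For logically
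independent events $A,B,C$, the values $x=p(C|B)$ and $y=p(B|A)$ leave
$z=p(C|A)$ free. Gilio, Pfeifer, and Sanfilippo added the premise
$t=p(A|(A\vee B))$ and found the exact interval of coherent values of $z$
(\cite[Theorem~3]{gps15}; see also \cite{gps16}). This rule of Weak
Transitivity underlies the semantics of the first syllogistic figure
in~\cite{ps24}.

The proof in \cite{gps15} runs an algorithm of Biazzo and Gilio \cite{bg00}
once for each bound. Each run has three branches: it solves a linear program,
or stops at a trivial bound, or restarts on a smaller family. The values
between the bounds are supplied by the general extension theorem, and the
coherence of the premises is checked separately at the eight vertices of the
unit cube. We know of no essentially different proof of the full statement.

The closest earlier result is the quantified syllogism of Dubois and Prade
\cite{dp88}, which uses $p(A|B)$ in place of $t$ and treats conditional
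probabilities as ratios. For $ty>0$ its bounds, as reported in
\cite[Sect.~5]{adp91}, become those of Weak Transitivity if one substitutes
$p(A|B)=ty/(1-t+ty)$ and omits the terms involving $p(B|C)$.

The proof below rests on two observations. First, the bets conditional on $A$
alone, or on $B$ alone, impose no constraint on values in $[0,1]$. Coherence is
therefore decided by a single system of equations, even when $A$ or $B$ has
probability zero. Second, this system reduces to two equations in three bounded
unknowns, and the bounds on the difference of the two equations are the only
obstacle to solving it. The tools are classical. Masses on constituents are
also the unknowns in \cite{gps15}, and our solution makes an overlap as large
as possible, as in the upper bound of Fr\'echet \cite{frechet35}. What is new
here is the shorter argument, not the bounds.

We recall the notion of coherence in Sect.~\ref{SEC:COH} and prove the rule
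(Theorem~\ref{THM:MAIN}) in Sect.~\ref{SEC:WT}. As an application we recover the
inference patterns of \cite{gps15} for defaults and negated defaults
(Sect.~\ref{SEC:DEF}).

\section{Coherent probability assessments}
\label{SEC:COH}
We identify events with their indicators and write $EH$ for $E\wedge H$. Let
$\mathcal{P}=(p_1,\ldots,p_n)$ be an assessment on
$\mathcal{F}=(E_1|H_1,\ldots,E_n|H_n)$, where no $H_j$ is impossible. For a
non-empty set $J\subseteq\{1,\ldots,n\}$, put $H_J=\bigvee_{j\in J}H_j$.

\begin{definition}\label{DEF:COH}
$\mathcal{P}$ is \emph{coherent} if there are no non-empty set $J$ and real
stakes $(s_j)_{j\in J}$ for which the gain $\sum_{j\in J}s_jH_j(E_j-p_j)$ is
strictly negative throughout $H_J$.
\end{definition}

In particular, every sub-assessment of a coherent assessment is coherent, and a
single bet excludes any $p_j\notin[0,1]$.

Fix a finite partition of the sure event into possible events, called
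\emph{constituents}, such that each $E_j$ and each $H_j$ is a union of them. A
\emph{distribution on} $H$ is an ordinary probability distribution $q$ over the
constituents with $q(H)=1$. The following reformulation of
Definition~\ref{DEF:COH} is standard (see, e.g., \cite[Sect.~2]{ps24}, where it
is credited to Gilio). We include its proof, so that the argument depends on no
cited result.

\begin{lemma}\label{LEM:DUAL}
$\mathcal{P}$ is coherent if and only if, for every non-empty $J$, there is a
distribution $q$ on $H_J$ such that $q(E_jH_j)=p_j\,q(H_j)$ for all $j\in J$.
\end{lemma}
\begin{proof}
Fix $J$ and let $K$ be the convex hull of the finitely many values taken on
$H_J$ by the vector $g=(H_j(E_j-p_j))_{j\in J}$. The required $q$ exists exactly
when $0\in K$. If it exists, every gain $s\cdot g$ has mean zero under $q$, and
so is not negative throughout $H_J$. If $0\notin K$, let $c$ be the point of $K$
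nearest to $0$. By convexity $c\cdot g\geq\|c\|^2>0$ on $H_J$, so the stakes
$s=-c$ give a gain that is negative throughout $H_J$.\qed
\end{proof}

\section{Weak Transitivity: Both probability bounds at once}
\label{SEC:WT}
Let $A,B,C$ be logically independent. This means that the eight conjunctions
$ABC,\ldots,\neg A\neg B\neg C$ are possible; we take them as constituents. We
determine when an assessment $(x,y,t,z)\in[0,1]^4$ on
$\big(C|B,\,B|A,\,A|(A\vee B),\,C|A\big)$ is coherent.

\paragraph{Step 1. Reduction to one system.}
The assessment is coherent if and only if some distribution $q$ on $A\vee B$
satisfies
\begin{equation}\label{EQ:SYS}
q(A)=t,\quad q(AB)=y\,q(A),\quad q(AC)=z\,q(A),\quad q(BC)=x\,q(B).
\end{equation}
Necessity is Lemma~\ref{LEM:DUAL} for the whole family. For sufficiency, note
that $H_J$ is always $A\vee B$, $A$, or $B$.
\begin{itemize}
\item If $H_J=A\vee B$, use the solution of (\ref{EQ:SYS}).
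\item If $H_J=A$, only $B|A$ and $C|A$ can occur in the sub-family. Make $A,B,C$
stochastically independent with probabilities $1,y,z$.
\item If $H_J=B$, only $C|B$ occurs. Do the same with probabilities $1,1,x$.
\end{itemize}

\paragraph{Step 2. Solution of the system.}
The first two equations of (\ref{EQ:SYS}) say that the three parts $A\neg B$,
$AB$, $\neg AB$ of $A\vee B$ have masses
\[
\alpha=t(1-y),\qquad \beta=ty,\qquad \gamma=1-t,
\]
respectively. It remains to choose the masses $u,v,w$ of $C$ within these parts.
By logical independence, the available choices are exactly $u\in[0,\alpha]$,
$v\in[0,\beta]$, $w\in[0,\gamma]$. With $Z=z(\alpha+\beta)$ and
$X=x(\beta+\gamma)$, the last two equations of (\ref{EQ:SYS}) read
\[
u+v=Z,\qquad v+w=X.
\]
Subtracting gives $Z-X=u-w$, so a solution can exist only if
\begin{equation}\label{EQ:DIFF}
-\gamma\;\leq\;Z-X\;\leq\;\alpha.
\end{equation}
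Conversely, assume (\ref{EQ:DIFF}) and take $v=\min\{Z,X,\beta\}\in[0,\beta]$.
Since $Z\leq\alpha+\beta$ and $X\leq\beta+\gamma$, we obtain a solution with
\begin{align*}
u&=Z-v=\max\{0,\;Z-X,\;Z-\beta\}\in[0,\alpha],\\
w&=X-v=\max\{X-Z,\;0,\;X-\beta\}\in[0,\gamma].
\end{align*}

\paragraph{Step 3. The bounds.}
Coherence is thus equivalent to $X-\gamma\leq Z\leq X+\alpha$. As $Z=tz$ and
$X=x(ty+1-t)$, this is
\begin{equation}\label{EQ:MAIN}
txy-(1-t)(1-x)\;\leq\;tz\;\leq\;t(1-x)(1-y)+x.
\end{equation}
For $t=0$ it reads $x-1\leq0\leq x$, which holds whatever $z$ is. For $t>0$ we
divide by $t$ and intersect with $[0,1]$. Finally, the choice $z=x$ gives
$Z-X=x\alpha-x\gamma$, which satisfies (\ref{EQ:DIFF}). Hence the premises
$(x,y,t)$ are always coherent. We have proved the rule in full:

\begin{theorem}[Gilio, Pfeifer, and Sanfilippo]\label{THM:MAIN}
Suppose that $A,B,C$ are logically independent. Every assessment
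$(x,y,t)\in[0,1]^3$ on $\big(C|B,B|A,A|(A\vee B)\big)$ is coherent. Its coherent
extensions $z=p(C|A)$ form the interval $[z',z'']$, where $[z',z'']=[0,1]$ if
$t=0$, while for $t>0$
\[
z'=\max\Big\{0,\;xy-\frac{(1-t)(1-x)}{t}\Big\},\quad
z''=\min\Big\{1,\;(1-x)(1-y)+\frac{x}{t}\Big\}.
\]
\end{theorem}

\begin{remark}
A solution of (\ref{EQ:SYS}) has $q(A)=0$ when $t=0$, and $q(B)=0$ when
$(y,t)=(0,1)$. These values need no separate treatment: Step~1 gives the bets
conditional on $A$, and those conditional on $B$, their own distributions, and
Step~2 never divides. Moreover, by taking $t=0$ and then dropping that premise,
we see that every $(x,y,z)\in[0,1]^3$ is coherent on $(C|B,B|A,C|A)$. Both total
coherence statements of \cite[Sect.~4]{gps15} are therefore by-products of the
proof.
\end{remark}

\section{Weak Transitivity for (negated) defaults}
\label{SEC:DEF}
Following \cite{gps15}, read the default $H\dflt E$ as $p(E|H)=1$ and the
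negated default $H\ndflt\neg E$ as $p(E|H)>0$. A knowledge base of such
sentences is \emph{p-consistent} if some coherent assessment satisfies it. It
then \emph{p-entails} ($\models_p$) a further sentence if all coherent
extensions of all such assessments satisfy that sentence. The next statement
collects Theorems~4--7 of \cite{gps15}.

\begin{theorem}
Let $A,B,C$ be logically independent, and let $H$ be $A\vee B$ or $B$. Then
\begin{align*}
(B\dflt C,\;A\dflt B,\;H\ndflt\neg A)&\models_p A\dflt C,\\
(B\dflt C,\;A\ndflt\neg B,\;H\ndflt\neg A)&\models_p A\ndflt\neg C.
\end{align*}
\end{theorem}
\begin{proof}
Consider the family $(C|B,B|A,A|H,C|A)$. By Lemma~\ref{LEM:DUAL} with
$q(ABC)=1$, the assessment $(1,1,1,1)$ is coherent, so both knowledge bases are
p-consistent. It remains to show that $z\geq y$ whenever $(1,y,r,z)$ is coherent
and $r>0$.

For $H=A\vee B$, this is the lower bound of Theorem~\ref{THM:MAIN} with $x=1$
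and $t=r$. For $H=B$, let $q$ be a distribution on $A\vee B$ given by
Lemma~\ref{LEM:DUAL} for the whole family. If $q(A)=0$, then $q(B)=1$ and
$q(AB)=r>0$, a contradiction. So $q$ solves (\ref{EQ:SYS}) with $x=1$ and
$t=q(A)>0$, and (\ref{EQ:MAIN}) again gives $z\geq y$.\qed
\end{proof}

\section{Concluding remarks}
The proof makes no distinction between premises and conclusion until its last
step. For logically independent events, (\ref{EQ:MAIN}) describes all coherent
quadruples in $[0,1]^4$, and it is affine in each variable separately. Hence the
coherent values of any one of the four probabilities, given the other three, are
found by solving two linear inequalities in one unknown.

This also covers the precise propagation problems for the three syllogistic
figures, which are treated one at a time in \cite{ps24}. Let the subject, middle,
and predicate terms $S,M,P$ be logically independent. Figure~I is obtained by
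putting $(A,B,C)=(S,M,P)$ and solving for $z$. Figure~II is obtained, up to
negating consequents, by putting $(A,B,C)=(S,P,M)$ and solving for $y$.
Figure~III is obtained by putting $(A,B,C)=(M,S,P)$ and solving for $x$.

\end{document}
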